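# Semidefinite Size versus Kronecker Compression in Two-Dimensional Line Spectrum Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled atomic norm minimization (D-ANM) reduces the semidefinite program (SDP) for two-dimensional line spectrum estimation on an $N\times M$ array from size about $NM$ to size $N+M$. This paper determines what such a reduction costs in measurements. We consider $L$ off-grid sinusoids, separated in each coordinate by a constant multiple of the Rayleigh length. They are observed without noise after the rows and the columns have each been compressed to dimension $K$ by Gaussian matrices. Among all convex regularizers of SDP size $r\in[N+M,NM]$ that are chosen independently of these matrices, the least number $K^2$ of measurements for exact recovery is
$$\min\{L^2,\ LNM/r\},$$
up to logarithmic factors. Thus D-ANM is nearly optimal among all such programs of size up to $NM/L$, and a nearly linear measurement count requires nearly the vectorized size. An explicit family of gridless, partially decoupled SDPs attains the rest of the tradeoff. When the two compressed dimensions may differ, we show that D-ANM still needs $L^2$ measurements to return the signal. To return the two marginal spectra it needs only $L^{3/2}$, up to logarithmic factors, and this exponent is sharp.

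## I. Introduction

Two-dimensional (2-D) line spectrum estimation underlies direction finding, radar and MIMO channel estimation. Atomic norm minimization (ANM) solves it from one snapshot and without a frequency grid [2], [3]. Its usual 2-D implementation vectorizes the $N\times M$ data, which leads to a semidefinite constraint of size $NM+1$ [4], [5]. Zhang, Wang and Tian [1] introduced D-ANM, whose constraint has size $N+M$, and showed that it computes the atomic norm of suitably separated signals.

The purpose of decoupling is to keep the benefits of ANM, among them recovery from few measurements. In array systems the natural measurements have the Kronecker form $\mathbf C_x\mathbf X\mathbf C_y^{\rm H}$, since combining and training act on the two dimensions separately. For bounded random ensembles, [1, Theorem VI.1] asserts that D-ANM needs a number of such measurements that is nearly linear in the number $L$ of sources. This raises a question about all formulations at once. Can a small SDP compress as well as ANM, and if not, how large must it be?

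Earlier work leaves this open. The gridless guarantees in [3], [4], [6] use independent measurements, whereas Kronecker measurements are strongly dependent. Uniform guarantees for Kronecker sensing require each factor to handle all $L$ sources [7]. The closest positive result is due to Dasarathy, Shah, Bhaskar and Nowak [8]. They recover well-spread sparse matrices from nearly linearly many Kronecker measurements, on a grid and with the full $\ell_1$ norm. Chandrasekaran and Jordan [9] proposed trading the size of a convex relaxation for data, and proved upper bounds. Lower bounds are known for particular regularizers [10], [11], and for arbitrary SDPs in combinatorial optimization [12].

This paper proves three results, for noiseless data, Gaussian compression, and sources separated in both coordinates. Logarithmic factors are suppressed in this summary.

1. With $K\times K$ measurements, every regularizer of SDP size $r$ that is fixed before the compression matrices needs $K^2\gtrsim\min\{L^2,LNM/r\}$ for some signal. No complexity assumption is used.
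2. This bound is attained off the grid for all $N+M\le r\le NM$. D-ANM attains the first term and a partially decoupled SDP attains the second. Hence enlarging the program from size $N+M$ to size $NM/L$ brings no gain.
3. Over all rectangular shapes, D-ANM has two different thresholds: $L^2$ measurements for the signal and $L^{3/2}$ for the marginal spectra. The necessity of $L^2$ holds for arbitrary compression matrices, so the signal cannot be recovered at the rate asserted in [1].

Section II gives the model and Section III defines the size of a regularizer. Section IV states the lower bound, Section V the matching construction, and Section VI the thresholds of D-ANM. Section VII concludes. The proofs are in the appendices.

## II. Signal Model and Problem Statement

Write $e(t)=\exp(\mathrm j2\pi t)$, $\mathbf a_N(x)=(1,e(x),\dots,e((N-1)x))^{\rm T}$ and $n=NM$. The signal is
$$\mathbf X=\sum_{l=1}^L s_l\,\mathbf A(\mathbf f_l),\qquad \mathbf A(x,y)=\mathbf a_N(x)\mathbf a_M^{\rm H}(y),\tag{1}$$
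with frequencies $\mathbf f_l=(x_l,y_l)$ and arbitrary nonzero complex amplitudes $s_l$. We observe
$$\mathbf Y=\mathbf C_x\mathbf X\mathbf C_y^{\rm H},\qquad \mathbf C_x\in\mathbb C^{K_x\times N},\quad \mathbf C_y\in\mathbb C^{K_y\times M}.\tag{2}$$
Unless stated otherwise, $\mathbf C_x$ and $\mathbf C_y$ are independent and *Gaussian*, meaning that their entries are independent standard complex normal variables. Let $K_{\max}$ and $K_{\min}$ be the larger and the smaller of $K_x,K_y$.

**Definition II.1.** The signal (1) is *separated* if, in the wrap-around distance,
$$|x_l-x_k|\ge\Delta/N\quad\text{and}\quad|y_l-y_k|\ge\Delta/M\qquad(l\ne k).$$

Here $\Delta$ is a large absolute integer, fixed in Lemma A.2. **Throughout, $L\le\min\{N,M\}/(4\Delta)$.** Some spreading in both coordinates is unavoidable if $K_x,K_y\ll L$. For example, if all $y_l$ coincide, then $\mathbf Y$ contains only $K_x$ independent linear combinations of the amplitudes.

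The letters $C,c$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm.

## III. Semidefinite Regularizers for 2-D Line Spectrum Estimation

### A. ANM and D-ANM

All estimators considered here have the form
$$\min_{\hat{\mathbf X}}\ \varphi(\hat{\mathbf X})\quad\text{s.t.}\quad\mathbf C_x\hat{\mathbf X}\mathbf C_y^{\rm H}=\mathbf Y.\tag{3}$$
We say that $\varphi$ *recovers* $\mathbf X$ if $\varphi(\mathbf X)<\infty$ and $\mathbf X$ is the only minimizer.

ANM takes for $\varphi$ the atomic norm, the least value of $\sum|s_l|$ over all representations (1) with any number of terms. After its diagonal blocks are rescaled, the D-ANM regularizer of [1] is
$$\|\mathbf X\|_{\rm D}=\min\Big\{\tfrac12\big([\mathbf T_x]_{11}+[\mathbf T_y]_{11}\big):\begin{pmatrix}\mathbf T_y&\mathbf X^{\rm H}\\ \mathbf X&\mathbf T_x\end{pmatrix}\succeq0,\ \ \mathbf T_x,\mathbf T_y\text{ Toeplitz}\Big\}.\tag{4}$$

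### B. The Size of a Regularizer

**Definition III.1.** A set has *size at most $r$* if it equals $\{\pi(z):z\in\mathcal L,\ F(z)\succeq0\}$. Here $\mathcal L$ is a finite-dimensional real affine space, $\pi$ and $F$ are affine, and $F(z)$ is an $r\times r$ Hermitian matrix. A regularizer has size at most $r$ if $\varphi(\mathbf X)=\min\{t:(\mathbf X,t)\in\mathcal K\}$ for such a set $\mathcal K$, with $\min\emptyset=\infty$.

Auxiliary variables and equality constraints are free, and the sizes of several semidefinite constraints add. This is the parameter by which [1] compares formulations. The regularizer need not be a norm or have any Toeplitz structure.

## IV. A Lower Bound for Every Regularizer

**Theorem IV.1.** *For every regularizer $\varphi$ of size at most $r$, there is a separated signal $\mathbf X$ with $L$ unit-modulus amplitudes that has the following property. If*
$$K_{\max}\le\frac{cL}{\log^2n}\qquad\text{and}\qquad K_xK_y\le\frac{cLn}{r\log^2n},\tag{5}$$
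*then, with probability at least $0.9$ over Gaussian $\mathbf C_x,\mathbf C_y$, the regularizer $\varphi$ does not recover $\mathbf X$.*

The proof is in Appendix B. A set of small size that contains many atoms must also contain a large spectrahedron. We find a point in this spectrahedron that reproduces the data using only wrong frequencies. Its coefficients are essentially bilinear in two Gaussian matrices, and the two conditions in (5) correspond to the two terms of the Haagerup–Pisier inequality for such bilinear expressions [15]. The normalization of the spectrahedron uses an optimal design [14]. Related rescalings of semidefinite lifts appear in [13].

## V. Partially Decoupled ANM

### A. Formulation

Number the rows of $\mathbf X$, and its columns in reverse order, by consecutive integers centered as nearly as possible at zero. Let $\Omega\subset\mathbb Z^2$ be the resulting box. After a change in the phases of the $s_l$,
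$$X_{\mathbf k}=\sum_l s_l\,e(\mathbf k\cdot\mathbf f_l),\qquad\mathbf k\in\Omega.$$

For a real parameter $b$ with $20\le b\le L$, put $B_x=\lfloor N/b\rfloor$ and $B_y=\lfloor M/b\rfloor$. Consider the integer strips
$$\mathcal P=[-N,N]\times[-B_y,B_y],\qquad\mathcal Q=[-B_x,B_x]\times[-M,M].$$
Define $\|\mathbf X\|_{(b)}$ as the minimum of $\frac12(u_{\mathbf 0}+v_{\mathbf 0})$ subject to
$$\begin{pmatrix}[u_{\mathbf k-\mathbf k'}]_{\mathcal P\times\mathcal P}&[\tilde X_{\mathbf k-\mathbf k'}]_{\mathcal P\times\mathcal Q}\\ [\tilde X_{\mathbf k-\mathbf k'}]_{\mathcal P\times\mathcal Q}^{\rm H}&[v_{\mathbf k-\mathbf k'}]_{\mathcal Q\times\mathcal Q}\end{pmatrix}\succeq0,\qquad\tilde X_{\mathbf k}=X_{\mathbf k}\ \ (\mathbf k\in\Omega).\tag{6}$$
The entries of $\tilde X$ outside $\Omega$ are free, and the size is at most $20n/b$.

The choice $u_{\mathbf k}=v_{\mathbf k}=\sum_l|s_l|e(\mathbf k\cdot\mathbf f_l)$ shows that $\|\cdot\|_{(b)}$ never exceeds the atomic norm. D-ANM is the same construction with two line segments in place of the strips. The off-diagonal block resembles the enhanced matrix of [16].

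### B. Recovery Guarantee

**Theorem V.1.** *Let $\mathbf X$ be separated, let $20\le b\le L$, and let $\mathbf C_x,\mathbf C_y$ be Gaussian with*
$$K_{\min}\ge C\sqrt{bL}\,\log^3n.$$
*With probability at least $0.9$, the regularizer $\|\cdot\|_{(b)}$ recovers $\mathbf X$, and the optimal value is $\sum_l|s_l|$.*

The proof is in Appendix C. On the same event the atomic norm also recovers $\mathbf X$, because it dominates $\|\cdot\|_{(b)}$ and agrees with it at $\mathbf X$.

### C. The Tradeoff

Let $K^\star(r)$ be the least $K$ for which some regularizer of size at most $r$ recovers each separated $L$-source signal with probability at least $1/2$ from Gaussian measurements with $K_x=K_y=K$. The regularizer may depend on $N,M,L$ and $K$.

**Corollary V.1.** *For $N+M\le r\le NM$,*
$$\frac{c}{\log^2n}\min\Big\{L,\sqrt{\frac{Ln}r}\Big\}\ \le\ K^\star(r)\ \le\ C\log^3n\,\min\Big\{L,\sqrt{\frac{Ln}r}\Big\}.$$

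*Proof:* The lower bound follows from Theorem IV.1. For the upper bound put $b=20n/r$. If $b\le L$, apply Theorem V.1. Otherwise $L\le\sqrt{20Ln/r}$, and Theorem VI.1 below shows that D-ANM succeeds with $K=\lceil CL\log^3n\rceil$. ∎

## VI. Analysis of D-ANM

### A. Compression Thresholds

D-ANM returns two Toeplitz matrices in addition to $\hat{\mathbf X}$. We say that it *recovers the spectra* if every optimal solution of (3)–(4) has
$$\mathbf T_x=\sum_l|s_l|\,\mathbf a_N(x_l)\mathbf a_N^{\rm H}(x_l),\qquad\mathbf T_y=\sum_l|s_l|\,\mathbf a_M(y_l)\mathbf a_M^{\rm H}(y_l).\tag{7}$$

**Theorem VI.1.** *Let $\mathbf X$ be separated.*

*(a) For arbitrary $\mathbf C_x,\mathbf C_y$, recovery of $\mathbf X$ by D-ANM requires $K_{\min}\ge L$, and recovery of the spectra requires $K_{\min}\ge\sqrt L$. For Gaussian matrices, recovery of the spectra almost surely also requires $K_x+K_y>L$.*

*(b) For Gaussian matrices, D-ANM recovers the spectra with probability at least $0.9$ if*
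$$K_{\max}\ge CL\log n\qquad\text{and}\qquad K_{\min}\ge C(\sqrt L+\log n)\log^2n.$$
*If also $K_{\min}\ge L$, it recovers $\mathbf X$ with probability at least $0.9$.*

The proof is in Appendix D. For Gaussian matrices, the spectra therefore require $K_xK_y>L^{3/2}/2$, and an unbalanced shape attains this order up to logarithms.

The square root has a geometric origin. The certificate on the short side is an ellipsoid through $L$ random points of $\mathbb C^{K_{\min}}$, as in the ellipsoid fitting problem [18], [19]. Here it must also enclose the random curve on which those points lie.

### B. Frequency Pairing

Suppose the spectra are known, $K_x\ge L$ and $K_y\ge2$. Put $\mathbf B=[\mathbf C_x\mathbf a_N(x_l)]_l$. For Gaussian matrices, almost surely row $l$ of $\mathbf B^\dagger\mathbf Y$ equals $s_l(\mathbf C_y\mathbf a_M(y_l))^{\rm H}$, and no two of the vectors $\mathbf C_y\mathbf a_M(y_k)$ are parallel. This determines the pairs and the amplitudes, even when the minimizer $\hat{\mathbf X}$ is not unique.

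### C. Scope

Theorem IV.1 concerns the minimizers of a single program (3). It does not cover post-processing or regularizers designed from $\mathbf C_x,\mathbf C_y$, and it is not a bound on running time. For general regularizers it leaves open the unbalanced shapes in which $K_{\max}$ exceeds the first bound in (5). Noise is not treated, and neither $\Delta$ nor the logarithmic factors have been optimized.

## VII. Conclusion

For noiseless square Gaussian Kronecker compression of sources separated in both coordinates, the best regularizer of size $r\in[N+M,NM]$ needs $\min\{L^2,LNM/r\}$ measurements, up to logarithmic factors. Decoupling thus costs a factor of about $L$ in measurements, and no regularizer of size below $NM/L$ avoids this cost. Beyond that size, partial decoupling converts size into compression at the optimal rate. With unbalanced compression, D-ANM identifies the frequencies from about $L^{3/2}$ measurements.

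## Appendix A: Tools

We use the following standard facts [21]–[23].

* **Noncommutative Khintchine inequality.** For independent standard Gaussians $\gamma_i$ and $d_1\times d_2$ matrices $A_i$,
$$\mathbb E\Big\|\sum\gamma_iA_i\Big\|\lesssim\sqrt{\log(d_1+d_2)}\,\max\Big\{\Big\|\sum A_iA_i^{\rm H}\Big\|,\Big\|\sum A_i^{\rm H}A_i\Big\|\Big\}^{1/2}.$$
* **Gaussian matrices.** If $G$ is a $k\times\nu$ Gaussian matrix, then $\mathbb E\|GZ\|\lesssim\sqrt k\|Z\|+\|Z\|_{\rm F}$. If $k\le\nu/2$, its least singular value is at least $c\sqrt\nu$ with probability at least $1-2e^{-c\nu}$.
* **Quadratic forms.** For a standard Gaussian vector $\gamma$ and Hermitian $E$, we have $|\gamma^{\rm H}E\gamma-\operatorname{tr}E|\lesssim\sqrt t\|E\|_{\rm F}+t\|E\|$ with probability at least $1-2e^{-t}$.
* **Large sieve.** For $\delta$-separated points $t_l$ and an integer interval $I$, we have $\sum_l|\sum_{p\in I}z_pe(pt_l)|^2\le(|I|+\delta^{-1})\|z\|^2$.

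By Bernstein's inequality, the supremum of a scalar or vector trigonometric polynomial of degree $O(N)$ is at most twice its maximum on a suitable grid of $O(N)$ points.

For a linear map $\mathcal A$ between matrix spaces, put $A_{pq}=\mathcal A(\mathbf e_p\mathbf e_q^{\rm T})$ and
$$\sigma(\mathcal A)^2=\max\Big\{\Big\|\sum A_{pq}A_{pq}^{\rm H}\Big\|,\Big\|\sum A_{pq}^{\rm H}A_{pq}\Big\|\Big\},\qquad\tau(\mathcal A)=\max\big\{\|[A_{pq}]_{p,q}\|,\|[A_{pq}]_{q,p}\|\big\}.$$
The last two matrices are block matrices whose block rows are indexed by $p$ and by $q$, respectively. The next lemma is a form of the iterated Khintchine inequality [15].

**Lemma A.1.** *Let $G,G'$ be independent Gaussian matrices and let $\Theta$ be fixed. If all dimensions are at most $n^C$, then*
$$\mathbb E\|\mathcal A(G^{\rm H}\Theta)\|,\ \ \mathbb E\|\mathcal A(\Theta G')\|\lesssim\sqrt{\log n}\ \sigma\|\Theta\|,$$
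$$\mathbb E\|\mathcal A(G^{\rm H}\Theta G')\|\lesssim\log n\,\big(\sigma\|\Theta\|_{\rm F}+\tau\|\Theta\|\big).$$

*Proof:* In $\mathcal A(G^{\rm H}\Theta)$, the coefficient of $\bar G_{ip}$ is $\sum_q\Theta_{iq}A_{pq}$. Both variance matrices have norm at most $\sigma^2\|\Theta\|^2$, so the Khintchine inequality applies. The second bound is symmetric.

In the third, the coefficient of $\bar G_{ip}G'_{jq}$ is $\Theta_{ij}A_{pq}$. Apply the Khintchine inequality in $G$. Then apply it in $G'$ to the resulting block row and block column. Four matrices appear. Two have norm at most $\sigma\|\Theta\|_{\rm F}$, and the other two are $\Theta\otimes[A_{pq}]_{p,q}$ and $\Theta^{\rm T}\otimes[A_{pq}]_{q,p}$. ∎

The following interpolation basis is built by the method of [2]. Put $\partial=N^{-1}d/dx$ and $d(x)=\min\{1,N\min_l|x-x_l|\}$.

**Lemma A.2.** *For a sufficiently large absolute $\Delta$, there are real trigonometric polynomials $g_l,\tilde g_l$ of degree at most $N/4$ such that*
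$$g_l(x_k)=\partial\tilde g_l(x_k)=\delta_{lk},\qquad\partial g_l(x_k)=\tilde g_l(x_k)=0,$$
$$\sum_l|g_l(x)|\le1-c\,d(x)^2,\tag{8}$$
$$N\int_0^1\Big|\sum_l(z_lg_l+\tilde z_l\tilde g_l)\Big|^2\lesssim\|z\|^2+\|\tilde z\|^2\quad\text{for all }z,\tilde z\in\mathbb C^L.\tag{9}$$

*Proof:* Let $\kappa$ be the Fejér kernel of degree $\lfloor N/4\rfloor$ with $\kappa(0)=1$, and let $\tilde\kappa=\partial\kappa/\partial^2\kappa(0)$. For $|x|\le1/2$ we have $0\le\kappa(x)\le1-c\min\{1,N|x|\}^2$. Both kernels and their first two $\partial$-derivatives are $O((1+N|x|)^{-2})$.

Consider the matrix of values and derivatives, at the points $x_k$, of the translates $\kappa(\cdot-x_l)$ and $\tilde\kappa(\cdot-x_l)$. It differs from the identity by $O(\Delta^{-2})$ in both the row-sum and the column-sum norm. So does its inverse, which defines $g_l$ and $\tilde g_l$. Hence $\sum_l(|g_l|+|\tilde g_l|)\lesssim1$ and $N\int(|g_l|+|\tilde g_l|)\lesssim1$. Schur's test gives (9).

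On the arc of points nearest to $x_k$, put $\rho_l=g_l-\delta_{lk}\kappa(\cdot-x_k)$. These functions have double zeros at $x_k$ and satisfy $\sum_l(|\rho_l|+|\partial^2\rho_l|)=O(\Delta^{-2})$. Thus $\sum_l|\rho_l|\le O(\Delta^{-2})d^2$, which gives (8). ∎

We write $h_l,\tilde h_l$ for the corresponding polynomials in $y$, with $M$ in place of $N$.

## Appendix B: Proof of Theorem IV.1

### A. An Inscribed Spectrahedron

**Lemma B.1.** *Let $\mathcal K$ have size at most $r$ and contain $\pm w_1,\dots,\pm w_\nu$. There are Hermitian matrices $D_k,M_k$ of order at most $r$ with*
$$-M_k\preceq D_k\preceq M_k,\qquad\operatorname{tr}M_k\le2r,\qquad\sum_kM_k\preceq2\nu I,$$
*such that $\sum t_kw_k\in\mathcal K$ for every real $t$ with $\|\sum t_kD_k\|\le1$.*

*Proof:* Choose feasible $z_k^\pm$ with $\pi(z_k^\pm)=\pm w_k$. Let $M_k$ and $D_k$ be the half sum and the half difference of $F(z_k^+)$ and $F(z_k^-)$, restricted to the range of $\sum_kM_k$.

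Let $\mu^\circ$ maximize $\log\det\sum\mu_kM_k$ over probability vectors. First-order optimality gives $\operatorname{tr}[(\sum_i\mu_i^\circ M_i)^{-1}M_k]\le r$ for every $k$. Put $\mu_k=\mu_k^\circ/2+1/(2\nu)$ and apply a congruence that makes $\sum\mu_kM_k=I$. The three inequalities follow.

Finally, the affine combination
$$z=\tfrac12\sum_k\mu_k(z_k^++z_k^-)+\tfrac12\sum_kt_k(z_k^+-z_k^-)$$
has $\pi(z)=\sum t_kw_k$, and $F(z)$ becomes $I+\sum t_kD_k$. ∎

### B. The Hard Signal

Take the grids $\{\Delta i/N:0\le i<\lfloor N/\Delta\rfloor\}$ and $\{\Delta i/M:0\le i<\lfloor M/\Delta\rfloor\}$. Consider the finitely many signals (1) that have distinct grid values $x_l$, distinct grid values $y_l$, and $s_l\in\{\pm1,\pm\mathrm j\}$. All of them are separated. Let $\mathbf X$ maximize $\varphi$ among them. We may assume $\varphi(\mathbf X)<\infty$.

There remain $\nu_x\ge\max\{3L,cN\}$ and $\nu_y\ge\max\{3L,cM\}$ unused grid values. Put $\nu=\nu_x\nu_y$, and let $\mathbf A_{pq}$ be the atoms formed from these values.

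Replacing any one source of $\mathbf X$ by $\omega\mathbf A_{pq}$, with $\omega\in\{\pm1,\pm\mathrm j\}$, does not increase $\varphi$. Averaging over the replaced source shows that
$$\mathcal K=\{\mathbf H:\varphi((1-1/L)\mathbf X+\mathbf H)\le\varphi(\mathbf X)\}$$
contains every $\omega\mathbf A_{pq}$. This set has size at most $r+1$.

Lemma B.1 gives matrices $D^{(1)}_{pq}$ and $D^{(2)}_{pq}$ for the points $\mathbf A_{pq}$ and $\mathrm j\mathbf A_{pq}$. Put $\mathcal A_i(Z)=\sum Z_{pq}D^{(i)}_{pq}$. Taking the Hermitian part of $\mathcal A_1(Z)$ and the skew-Hermitian part of $\mathcal A_2(Z)$, we obtain
$$\|\mathcal A_1(Z)\|+\|\mathcal A_2(Z)\|\le1\quad\Longrightarrow\quad\sum Z_{pq}\mathbf A_{pq}\in\mathcal K.\tag{10}$$

If $-M_k\preceq D_k\preceq M_k$, then $D_k=M_k^{1/2}OM_k^{1/2}$ for a Hermitian contraction $O$. Hence $D_k^2\preceq\|M_k\|M_k$ and $|u^{\rm H}D_kv|^2\le(u^{\rm H}M_ku)(v^{\rm H}M_kv)$. Summing the first inequality, and using the second with the Cauchy–Schwarz inequality, gives
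$$\sigma(\mathcal A_i)\lesssim\sqrt{r\nu},\qquad\tau(\mathcal A_i)\lesssim\nu.\tag{11}$$

### C. A Competing Solution

Let $P_x$ and $F_x$ have the columns $\mathbf C_x\mathbf a_N(x)/\sqrt N$ at the used and the unused grid values, respectively. Define $P_y,F_y$ likewise. The normalized steering vectors are orthonormal, so these four matrices are independent and Gaussian. Put
$$\Theta_0=P_x\operatorname{diag}(s_l)P_y^{\rm H},\qquad Z=F_x^\dagger\Theta_0(F_y^\dagger)^{\rm H}.$$
Then $\sum Z_{pq}\mathbf A_{pq}$ has the same measurements as $\mathbf X$. Since $K_{\max}\le L$,
$$\mathbb E\|\Theta_0\|_{\rm F}\le\sqrt{K_xK_yL},\qquad\mathbb E\|\Theta_0\|\lesssim\sqrt{K_{\max}L}.$$

Write $F_x=R_xU_x$, where $R_x=(F_xF_x^{\rm H})^{1/2}$ is independent of $U_x$, and do the same in $y$. Then $Z=U_x^{\rm H}\Theta U_y$ with $\Theta=R_x^{-1}\Theta_0R_y^{-1}$. Condition (5) forces $L$ to be large, so $\|R_x^{-1}\|\|R_y^{-1}\|\lesssim\nu^{-1/2}$ with probability at least $0.95$. Condition on such $R_x,R_y$.

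An independent copy $R_x'$ of the original $R_x$ makes $R_x'U_x$ Gaussian. By unitary invariance its mean is $m_xI$, and $m_x\ge c\sqrt{\nu_x}$. The same holds in $y$. Jensen's inequality therefore gives, for fixed $\Theta$,
$$\mathbb E\|\mathcal A_i(U_x^{\rm H}\Theta U_y)\|\lesssim\nu^{-1/2}\,\mathbb E\|\mathcal A_i(G^{\rm H}\Theta G')\|.$$
Condition (5) implies $r\le n^2$, so Lemma A.1 and (11) yield
$$\mathbb E\|\mathcal A_i(Z)\|\lesssim\log n\Big(\sqrt{rK_xK_yL/n}+\sqrt{K_{\max}L}\Big).$$

For a small enough constant in (5), this expectation is at most $L/40$. By Markov's inequality, (10) applies to $Z/L$ with conditional probability at least $0.95$. Then
$$\hat{\mathbf X}=(1-1/L)\mathbf X+L^{-1}\sum Z_{pq}\mathbf A_{pq}$$
is feasible in (3) and satisfies $\varphi(\hat{\mathbf X})\le\varphi(\mathbf X)$. It differs from $\mathbf X$ because every $\mathbf A_{pq}$ is orthogonal to $\mathbf X$. ∎

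## Appendix C: Proof of Theorem V.1

### A. The Optimality Gap

Identify a matrix $E\in\mathbb C^\Omega$ with the polynomial $E(\mathbf f)=n^{-1/2}\sum E_{\mathbf k}e(\mathbf k\cdot\mathbf f)$, and put
$$\mathcal N(E)=\max\{\|E\|,\ \|E\|_{\rm F}/\sqrt L\}.$$
Arrays such as $X,\tilde X,u,v$ act linearly on polynomials through $X[e(\mathbf k\cdot\mathbf f)]=X_{\mathbf k}$. In particular $X[E]=\sum s_lE(\mathbf f_l)$.

Take any $\hat{\mathbf X}$ that is consistent with the data, together with $(u,v,\tilde X)$ that satisfy (6) for $\hat{\mathbf X}$ and have $u_{\mathbf 0}+v_{\mathbf 0}\le2\sum|s_l|$. We must show that $\delta=\hat X-X$ vanishes.

Let $\alpha,\beta$ be vector polynomials with spectra in $\mathcal P,\mathcal Q$. Since $\mathcal Q=-\mathcal Q$, the constraint (6) gives
$$|\tilde X[\alpha^{\rm T}Z\beta]|\le\|Z\|\ u[\|\alpha\|^2]^{1/2}\ v[\|\beta\|^2]^{1/2}.\tag{12}$$

Let $\chi_x(t)=B_x^{-1}\sum_{i=0}^{B_x-1}e(it)$ and define $\chi_y$ likewise. Note that $B_x,B_y\ge2$. Put
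$$U_l=g_l(x)\chi_y(y-y_l),\qquad V_l=\chi_x(x-x_l)h_l(y),$$
$$\Gamma=u\Big[1-\sum|U_l|^2\Big]+v\Big[1-\sum|V_l|^2\Big].$$
We have the identity
$$1-\sum_l|U_l|^2=\Big(1-\sum_lg_l^2\Big)+\sum_lg_l^2\big(1-|\chi_y(y-y_l)|^2\big).\tag{13}$$
By the Fejér–Riesz theorem, each term on the right is the squared modulus of a polynomial with spectrum in $\mathcal P$. The same argument applies to the $V_l$, so both summands of $\Gamma$ are nonnegative.

The polynomial $E_\star=\sum_l(\bar s_l/|s_l|)U_lV_l$ has spectrum in $\Omega$ and satisfies $X[E_\star]=\sum|s_l|$. By (12),
$$2\operatorname{Re}\hat X[E_\star]\le u_{\mathbf 0}+v_{\mathbf 0}-\Gamma,\qquad\text{and hence}\qquad\Gamma\le2|\delta[E_\star]|.\tag{14}$$

We record two further estimates. First, for every $L\times L$ matrix $S$,
$$\mathcal N\Big(\sum_{l,k}U_lS_{lk}V_k\Big)\lesssim\|S\|.\tag{15}$$
Indeed, this polynomial is the average over $i,j$ of
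$$e(ix+jy)\sum_{l,k}g_l(x)\,e(-jy_l)S_{lk}e(-ix_k)\,h_k(y).$$
By (9), each term has a coefficient matrix of rank at most $L$ and norm $O(\|S\|)$. In particular $\mathcal N(E_\star)\lesssim1$.

Second, from now on let $\alpha(\mathbf f)=|\mathcal P|^{-1/2}(e(\mathbf k\cdot\mathbf f))_{\mathbf k\in\mathcal P}$ and $\alpha^\perp=\alpha-\sum_lU_l\,\alpha(\mathbf f_l)$. Define $\beta,\beta^\perp$ in the same way from $\mathcal Q$ and the $V_l$. Then
$$u[\|\alpha^\perp\|^2]+v[\|\beta^\perp\|^2]\lesssim\Gamma.\tag{16}$$
To prove this, factor $\alpha=a(x)\otimes a'(y)$ into unit vectors and write
$$\alpha^\perp=\Big(a(x)-\sum_lg_l(x)a(x_l)\Big)\otimes a'(y)+\sum_lg_l(x)\,a(x_l)\otimes\big(a'(y)-\chi_y(y-y_l)a'(y_l)\big).$$
The large sieve gives $\|[a(x_l)]_l\|\lesssim1$. Therefore
$$u[\|\alpha^\perp\|^2]\lesssim u\Big[\big\|a-\textstyle\sum_lg_la(x_l)\big\|^2\Big]+\sum_lu\Big[g_l^2\,\|a'-\chi_y(\cdot-y_l)a'(y_l)\|^2\Big].$$
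By Bernstein's inequality and (8), the first squared norm is pointwise at most $Cd(x)^2\le C'(1-\sum g_l^2)$. Similarly, the second is at most
$$C\min\{1,B_y|y-y_l|\}^2\le C'(1-|\chi_y(y-y_l)|^2).$$
These are univariate inequalities of degrees at most $2N$ and $2B_y$. By the Fejér–Riesz theorem they remain valid under $u$, the second after multiplication by $g_l^2$. Now (13) bounds the first term of (16), and the second is symmetric.

### B. Splitting a Polynomial

**Lemma C.1.** *There are linear maps $\mathcal C:\mathbb C^\Omega\to\mathbb C^\Omega$ and $\mathcal A_1,\dots,\mathcal A_{12}$, depending only on $N,M,b$ and the frequencies, with $\sigma(\mathcal A_i)\lesssim\sqrt b$ and $\tau(\mathcal A_i)\lesssim b$, such that $\Lambda(E)=\sum_i\|\mathcal A_i(E)\|$ satisfies*
$$|\delta[E-\mathcal CE]|\lesssim\Gamma\,\Lambda(E),\qquad\mathcal N(\mathcal CE)\lesssim\Lambda(E).$$

*Proof:* Split $E$ into its four quadrants. Each quadrant contributes three maps, and restriction to a quadrant increases neither $\sigma$ nor $\tau$.

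We treat the quadrant of indices $p<0$, $q<0$. For $p\ge0$ replace $\chi_x$ by its conjugate, and for $q\ge0$ do the same with $\chi_y$. These replacements leave $\Gamma$ unchanged and preserve (15) and (16).

Define a matrix $Z$, linear in $E$, by
$$Z(\mathbf f',\mathbf f):=E(x',y)\,\chi_x(x'-x)\,\chi_y(y-y')=\alpha(\mathbf f')^{\rm T}Z\beta(\mathbf f).$$
Since $Z(\mathbf f,\mathbf f)=E(\mathbf f)$, expansion gives $E=(\alpha^\perp)^{\rm T}Z\beta^\perp+\mathcal CE$, where $\mathcal CE=E_1+E_2-E_3$ and
$$\begin{aligned}
E_1&=\sum_lg_l(x)\chi_x(x_l-x)\cdot E(x_l,y)\chi_y(y-y_l)^2,\\
E_2&=\sum_lE(x,y_l)\chi_x(x-x_l)^2\cdot h_l(y)\chi_y(y_l-y),\\
E_3&=\sum_{l,k}U_l\,Z(\mathbf f_l,\mathbf f_k)\,V_k.
\end{aligned}$$

The squared windows move the spectrum of $E$ toward the center of $\Omega$. Since $b\ge20$, all three polynomials have spectrum in $\Omega$. Moreover, $E-\mathcal CE$ vanishes at every source. Thus $\delta[E-\mathcal CE]=\tilde X[E-\mathcal CE]$, which is $O(\Gamma\|Z\|)$ by (12) and (16).

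The matrices $[\alpha(\mathbf f_l)]_l$ and $[\beta(\mathbf f_l)]_l$ have norm $O(1)$, by the large sieve in $x$ and in $y$, respectively. Hence (15) gives $\mathcal N(E_3)\lesssim\|Z\|$.

*The map $E\mapsto Z$.* Up to a scalar factor at most $9$, we have $Z=\sum E_{pq}H_p\otimes H_q'$, where
$$H_p=B_x^{-1/2}\sum_{i=0}^{B_x-1}\mathbf e_{p+i}\mathbf e_{-i}^{\rm T},\qquad H_q'=B_y^{-1/2}\sum_{j=0}^{B_y-1}\mathbf e_{-j}\mathbf e_{q+j}^{\rm T}.$$
Here $\|\sum H_pH_p^{\rm H}\|\le1$ and $\|\sum H_p^{\rm H}H_p\|\le N/B_x\le2b$. For $H_q'$ the two bounds are interchanged. Each of the four norms that define $\sigma$ and $\tau$ factors over the tensor product. This gives $\sigma\lesssim\sqrt b$ and $\tau\lesssim b$.

*The term $E_1$.* Let $\mathbf a_l=N^{-1/2}(e(px_l))_p$, with $p$ ranging over the rows of $\Omega$. Let $\psi_l$ be the coefficient sequence of $\chi_y(\cdot-y_l)^2$, and let $\Psi_l=[\psi_l(q'-q)]_{q,q'}$. Define $\mathcal R(E)$ as the matrix with rows $\mathbf a_l^{\rm T}E\Psi_l$.

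Expanding $\chi_x$ as an average and using (9), we see that $E_1$ is the product of $\mathcal R(E)$ with a matrix of norm $O(1)$. Its rank is at most $L$, so $\mathcal N(E_1)\lesssim\|\mathcal R(E)\|$.

Let $J_a$ and $J_\psi$ be the Gram matrices of the $\mathbf a_l$ and of the $\psi_l$. We have $\|\psi_l\|_\infty\le1/B_y$, $\|\psi_l\|^2\le1/B_y$ and $\|\Psi_l\|\le1$. The large sieve gives
$$\|J_a\|\lesssim1,\qquad\|J_\psi\|\lesssim M/B_y^2,\qquad\sup_y\sum_l|\chi_y(y-y_l)|^2\lesssim b.$$
The $(l,q')$ entry of $\mathcal R(\mathbf e_p\mathbf e_q^{\rm T})$ is $\mathbf a_l(p)\psi_l(q'-q)$. The four arrangements of this array satisfy the following bounds, where $\circ$ is the entrywise product.

| Rows | Columns | Bound on the squared norm |
|---|---|---|
| $l$ | $(p,q,q')$ | $M\Vert J_a\circ J_\psi\Vert\lesssim M/B_y\lesssim b$ |
| $(p,q,l)$ | $q'$ | $\Vert\sum_l\Psi_l^{\rm H}\Psi_l\Vert\lesssim b$ |
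| $(p,l)$ | $(q,q')$ | $M\Vert J_\psi\Vert\lesssim b^2$ |
| $(q,l)$ | $(p,q')$ | $\Vert\sum_l\bar{\mathbf a}_l\mathbf a_l^{\rm T}\otimes\Psi_l^{\rm H}\Psi_l\Vert\lesssim1$ |

Thus $\sigma(\mathcal R)\lesssim\sqrt b$ and $\tau(\mathcal R)\lesssim b$. The term $E_2$ is symmetric and supplies the third map. ∎

### C. Sampling

We use the golfing idea of Gross [17]. Take $J=\lceil C\log n\rceil$ disjoint batches of $k=\lceil C_1\sqrt{bL}\log^2n\rceil$ rows from each compression matrix. Let $G,G'$ be the complex conjugates of one pair of batches, and put
$$\mathcal SE=k^{-2}G^{\rm H}GEG'^{\rm H}G'-E.$$
Consistency with the data gives $\delta[E]=-\delta[\mathcal SE]$.

We claim that for any fixed $\epsilon>0$, a large enough $C_1$ ensures
$$\mathbb E\,\Lambda(\mathcal SE)\le\epsilon\,\mathcal N(E)\qquad\text{for every fixed }E.\tag{17}$$
Write $\mathcal SE=WEW'+WE+EW'$, where $W=G^{\rm H}G/k-I$ and $W'=G'^{\rm H}G'/k-I$. Let $\tilde G$ be an independent copy of $G$. The matrices $G_\pm=(G\pm\tilde G)/\sqrt2$ are independent and Gaussian, and
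$$kW=\mathbb E\big[G_+^{\rm H}G_-+G_-^{\rm H}G_+\,\big|\,G\big].$$
Inside an expected seminorm we may therefore replace $W$ by $G^{\rm H}\tilde G/k$, at the cost of a factor two. Likewise we may replace $W'$ by $\tilde G'^{\rm H}G'/k$.

If $\mathcal N(E)\le1$, then
$$\mathbb E\|\tilde GE\|\lesssim\sqrt{k+L},\qquad\mathbb E\|\tilde GE\tilde G'^{\rm H}\|\lesssim k+\sqrt{kL},\qquad\mathbb E\|\tilde GE\tilde G'^{\rm H}\|_{\rm F}\le k\sqrt L.$$
Lemma A.1 gives $\mathbb E\Lambda(\mathcal SE)\lesssim(\theta+\theta^2)\log n$, where $\theta=\sqrt{b(k+L)}/k$. Since $b\le L$, this proves (17).

Starting from a fixed $E^{(0)}$, put $E^{(i)}=-\mathcal C\mathcal S_iE^{(i-1)}$, where $\mathcal S_i$ uses batch $i$. Take $\epsilon$ small. Lemma C.1 and (17) give $\mathbb E\,\mathcal N(E^{(i)})\le2^{-i}\mathcal N(E^{(0)})$. Put $\|\delta\|_*=\sup\{|\delta[E]|:\|E\|_{\rm F}\le1\}$. Telescoping yields
$$|\delta[E^{(0)}]|\le\xi\,\Gamma+\xi'\|\delta\|_*,\qquad\mathbb E\xi\lesssim\epsilon\,\mathcal N(E^{(0)}),\qquad\mathbb E\xi'\le2^{-J}\sqrt L\,\mathcal N(E^{(0)}).\tag{18}$$
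The nonnegative random variables $\xi,\xi'$ do not depend on the feasible point under consideration.

Apply (18) to $E_\star$, and also sum it over the $n$ coordinate matrices. By Markov's inequality and (14), with probability at least $0.9$,
$$\Gamma\le C\epsilon\Gamma+C2^{-J}\sqrt L\,\|\delta\|_*,\qquad\|\delta\|_*\le Cn\Gamma+Cn2^{-J}\sqrt L\,\|\delta\|_*.$$
The second inequality gives $\|\delta\|_*\lesssim n\Gamma$. The first then gives $\Gamma\le\Gamma/2$. Hence $\Gamma=0$ and $\delta=0$. Finally, (14) shows that the optimal value is $\sum|s_l|$. ∎

## Appendix D: Proof of Theorem VI.1

### A. Necessity

The block matrix in (4) is positive semidefinite exactly when $\mathbf T_x,\mathbf T_y\succeq0$ and its lower off-diagonal block is $\mathbf T_x^{1/2}O\mathbf T_y^{1/2}$ for a contraction $O$. Replace $O$ by $O\Pi$, where $\Pi$ projects onto the range of $\mathbf T_y^{1/2}\mathbf C_y^{\rm H}$. The data and the objective do not change. So some minimizer has rank at most $K_y$, and similarly some minimizer has rank at most $K_x$. Since $\operatorname{rank}\mathbf X=L$, recovery of $\mathbf X$ requires $K_{\min}\ge L$.

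The same factorization shows that positive semidefinite Toeplitz matrices $\mathbf T_x,\mathbf T_y$ belong to a feasible solution exactly when
$$\begin{pmatrix}\mathbf C_y\mathbf T_y\mathbf C_y^{\rm H}&\mathbf Y^{\rm H}\\ \mathbf Y&\mathbf C_x\mathbf T_x\mathbf C_x^{\rm H}\end{pmatrix}\succeq0.\tag{19}$$

Suppose $L>K_y^2$. The $L$ Hermitian matrices $\mathbf C_y\mathbf a_M(y_l)\mathbf a_M^{\rm H}(y_l)\mathbf C_y^{\rm H}$ then satisfy a nontrivial real linear relation. Perturb the weights of $\mathbf T_y$ in (7) slightly along this relation, in a direction that does not increase their sum. This gives a different feasible pair of no greater cost, so the spectra are not recovered. The case $L>K_x^2$ is symmetric.

At the pair (7), the matrix in (19) equals $\sum_l|s_l|\mathbf z_l\mathbf z_l^{\rm H}$, where $\mathbf z_l$ stacks $\mathbf C_y\mathbf a_M(y_l)$ on $(s_l/|s_l|)\mathbf C_x\mathbf a_N(x_l)$. For Gaussian compression these vectors have a joint density. If $K_x+K_y\le L$, the sum is almost surely positive definite. Both Toeplitz matrices can then be scaled down, so (7) is not optimal. This proves (a).

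### B. Dual Certificate

By symmetry assume $K_x=K_{\max}$. Discarding rows only enlarges the feasible set, so we may discard rows when proving recovery of the spectra. Put
$$\tilde{\mathbf a}(x)=N^{-1/2}e(-\lfloor N/2\rfloor x)\mathbf a_N(x),\qquad\mathbf b_x(x)=\mathbf C_x\tilde{\mathbf a}(x),$$
and use the same notation in $y$. Absorb the resulting phases into the $s_l$.

Represent $\mathbf T_x$ and $\mathbf T_y$ by positive measures $\mu_x,\mu_y$. The objective is half their total mass. After a diagonal congruence, (19) reads
$$\mathbf M=\begin{pmatrix}\int\mathbf b_y\mathbf b_y^{\rm H}d\mu_y&\mathbf Y_0^{\rm H}\\ \mathbf Y_0&\int\mathbf b_x\mathbf b_x^{\rm H}d\mu_x\end{pmatrix}\succeq0,\qquad\mathbf Y_0=\sum_ls_l\mathbf b_x(x_l)\mathbf b_y^{\rm H}(y_l).$$

The next two subsections establish the following statements, each with probability at least $0.95$.

1. There is $W\succ0$ such that $\mathbf v(y)=W^{1/2}\mathbf b_y(y)$ has norm one at each $y_l$ and norm less than one elsewhere. Also, the matrices $\mathbf b_y(y_l)\mathbf b_y^{\rm H}(y_l)$ are linearly independent.
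2. Given such a $\mathbf v$, there is $Q$ such that $\mathbf u(x)=Q\mathbf b_x(x)$ satisfies $\mathbf u(x_l)=(\bar s_l/|s_l|)\mathbf v(y_l)$ and has norm less than one elsewhere.

With $H=[W^{1/2},-Q]$, these give
$$0\le\operatorname{tr}(H\mathbf MH^{\rm H})=\int\|\mathbf v\|^2d\mu_y+\int\|\mathbf u\|^2d\mu_x-2\sum_l|s_l|.$$
The pair (7) is feasible with total mass $2\sum|s_l|$. Hence every optimal pair is supported on the true frequencies and satisfies $\mathbf MH^{\rm H}=0$. The two block rows of this equation give
$$\sum_l(\mu_y\{y_l\}-|s_l|)\,\mathbf b_y(y_l)\mathbf b_y^{\rm H}(y_l)=0,\qquad\sum_l(\mu_x\{x_l\}-|s_l|)\,\mathbf b_x(x_l)\mathbf u^{\rm H}(x_l)=0.$$
The vectors $\mathbf b_x(x_l)$ are almost surely linearly independent. Together with statement 1, this proves (7).

It follows that every minimizer has the form $\sum_{l,k}S_{lk}\mathbf a_N(x_l)\mathbf a_M^{\rm H}(y_k)$. If $K_{\min}\ge L$, the full data almost surely determine $S$, and so $\hat{\mathbf X}=\mathbf X$.

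### C. The Long Side

We prove statement 2 by vector-valued interpolation, as in [20]. The prescribed unit vectors $\mathbf u_l$ are independent of $\mathbf C_x$. Write $\sum_l\mathbf u_lg_l(x)=Q_0\tilde{\mathbf a}(x)$. By (9), $\|Q_0\|_{\rm F}^2\lesssim L$.

Let $\Pi$ project onto the span of all $\tilde{\mathbf a}(x_l)$, all $\partial\tilde{\mathbf a}(x_l)$, and the range of $Q_0^{\rm H}$. This space has dimension at most $3L$. Put $Q=Q_0(\mathbf C_x\Pi)^\dagger$. With probability at least $1-2e^{-cK_x}$ we have $\|Q\|_{\rm F}\lesssim\sqrt{L/K_x}$ and
$$\mathbf u(x)=\sum_l\mathbf u_lg_l(x)+Q\mathbf C_x(I-\Pi)\tilde{\mathbf a}(x).$$

The last term has a double zero at each $x_l$, and it is Gaussian conditionally on $\mathbf C_x\Pi$. A union bound on a grid shows that its supremum is $O(\sqrt{L\log n/K_x})$ with probability at least $1-1/n$. Bernstein's inequality and (8) now give
$$\|\mathbf u(x)\|\le1-\Big(c-C\sqrt{L\log n/K_x}\Big)d(x)^2,$$
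which proves statement 2.

### D. The Short Side

We prove statement 1 by perturbing a sphere, an approach also used in [19]. In this subsection $\partial$ and $d$ refer to $y$, and $\epsilon$ is a small absolute constant.

For a real polynomial $F$ of degree less than $M$, let $\mathcal DF=(F(y_l),\partial F(y_l))_l\in\mathbb R^{2L}$. Then $\|\mathcal DF\|_\infty\lesssim\|F\|_\infty$. For $t=(t_l,t_l')_l\in\mathbb R^{2L}$, put
$$p_t=\sum_l(t_lh_l^2+t_l'h_l\tilde h_l),\qquad\text{so that}\qquad\mathcal Dp_t=t.$$
By (9), $p_t=\tilde{\mathbf a}^{\rm H}E_t\tilde{\mathbf a}$, where $E_t$ is Hermitian, linear in $t$, of rank at most $2L$, and of norm $O(\|t\|_\infty)$.

*One batch.* Let $G$ consist of $k=\lceil C_1(\sqrt L+\log n)\log n\rceil$ Gaussian rows. Put
$$W_t=k^{-2}\big(GE_tG^{\rm H}-(\operatorname{tr}E_t)I\big),\qquad\mathbf b(y)=G\tilde{\mathbf a}(y).$$
For fixed $y$ we have $G^{\rm H}\mathbf b=\|\mathbf b\|^2\tilde{\mathbf a}+\|\mathbf b\|\gamma$, where $\gamma$ is standard Gaussian on $\tilde{\mathbf a}^\perp$ and independent of $\mathbf b$. Consequently
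$$k^2\,\mathbf b^{\rm H}W_t\mathbf b=(\|\mathbf b\|^4-\|\mathbf b\|^2)p_t+2\|\mathbf b\|^3\operatorname{Re}(\tilde{\mathbf a}^{\rm H}E_t\gamma)+\|\mathbf b\|^2\big(\gamma^{\rm H}E_t\gamma-\mathbb E\gamma^{\rm H}E_t\gamma\big).$$
Apply the Gaussian tail bounds on a grid in $y$. Also apply the quadratic-form bound to $W_t$ on a net of the unit sphere in $\mathbb C^k$. For fixed $t$ and large $C_1$, with probability at least $1-n^{-5}$,
$$\|\mathbf b^{\rm H}W_t\mathbf b-p_t\|_\infty\le C\Big(\sqrt{\tfrac{\log n}k}+\tfrac{\sqrt{L\log n}}k\Big)\|t\|_\infty\le\epsilon\|t\|_\infty,\qquad\|W_t\|\lesssim\omega\|t\|_\infty,\tag{20}$$
where $\omega=\sqrt L\,k^{-3/2}+k^{-1}$.

*Exact interpolation.* Use $J=\lceil\log_2(2L)\rceil+1$ independent batches. Starting from $t^{(0)}=t$, define
$$t^{(i)}=t^{(i-1)}-\mathcal D\big(\mathbf b_i^{\rm H}W_{t^{(i-1)}}\mathbf b_i\big),$$
where step $i$ uses batch $i$. Let $\mathbf W(t)$ be the direct sum of the $J$ matrices. Let $P(t)$ be the sum of the $J$ polynomials, and let $Rt=t^{(J)}$. All three are linear in $t$, and $\mathcal DP(t)=t-Rt$.

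Apply (20) successively, for one given $t$ and for each coordinate vector. With probability at least $1-n^{-2}$, each of these inputs satisfies
$$\|Rt\|_\infty\le(C\epsilon)^J\|t\|_\infty,\qquad\|P(t)-p_t\|_\infty\lesssim\epsilon\|t\|_\infty,\qquad\|\mathbf W(t)\|\lesssim\omega\|t\|_\infty.$$
Thus $R$ has norm $O(\epsilon)$ on $\ell_1$, and $\hat t=(I-R)^{-1}t$ satisfies $\|\hat t-t\|_1\lesssim\epsilon\|t\|_\infty$. Expanding $\hat t-t$ in coordinate vectors gives
$$\mathcal DP(\hat t)=t,\qquad\|P(\hat t)-p_t\|_\infty\lesssim\epsilon\|t\|_\infty,\qquad\|\mathbf W(\hat t)\|\lesssim\omega\|t\|_\infty.\tag{21}$$
Since $I-R$ is invertible, Hermitian forms in $\mathbf b_y$ take arbitrary real values at the $y_l$. This is the linear independence required in statement 1.

*The ellipsoid.* Keep $K=2Jk$ rows of $\mathbf C_y$ and divide them into two halves. For half $i$, put $F_i=2\|\mathbf b^{(i)}\|^2/K-1$. With probability at least $1-n^{-2}$, both satisfy $\|F_i\|_\infty\lesssim\sqrt{\log n/K}$.

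Set $\eta=\epsilon^{-1}\sqrt{\log n/K}$, which is at most $1/2$ for large $C_1$. Apply (21) on half $i$ to the target
$$t_i=\frac\eta2\,(1,0)_l-\frac{1-\eta}2\,\mathcal DF_{3-i}.$$
This target is independent of half $i$ and has $\|t_i\|_\infty\le\eta$. Call the resulting matrices $\mathbf W_1,\mathbf W_2$, and put
$$W=\frac{1-\eta}KI+\mathbf W_1\oplus\mathbf W_2.$$
For large $C_1$ this matrix is positive definite, because
$$K\|\mathbf W_i\|\lesssim K\eta\omega\lesssim\epsilon^{-1}\sqrt{J\log n}\,\big(\sqrt L/k+k^{-1/2}\big)\lesssim\epsilon^{-1}C_1^{-1/2}.$$

Finally, (21) gives
$$\mathbf b_y^{\rm H}W\mathbf b_y=1-\eta\Big(1-\sum_lh_l^2\Big)+\rho,\qquad\mathcal D\rho=0,\qquad\|\rho\|_\infty\lesssim\epsilon\eta.$$
The right side equals one at each $y_l$. By Bernstein's inequality and (8), it is at most $1-\eta(c-C\epsilon)d(y)^2$ everywhere. This proves statement 1 and completes the proof of (b). ∎
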